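\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Nonlinearity measures of Lipschitz systems on input subspaces:\\ a sharp threshold for dimension-free guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinearity measures of $L$-Lipschitz systems with trajectories of length $n$ on input subspaces of dimension $\theta n$. Two problems turn out to have the same threshold, namely $s(\theta)=2\sqrt{\theta(1-\theta)}$ for $\theta\le1/2$ and $s(\theta)=1$ otherwise. First, let the subspace be uniformly random and the models be linear time-invariant with gain at most $L$. We ask for a bound that, with high probability, is valid for all inputs in the subspace above a fixed amplitude and exceeds the nonlinearity measure by at most $\varepsilon L$. The number of experiments required is independent of $n$ if $\varepsilon>s(\theta)$ and exponential in $n$ if $\varepsilon<s(\theta)$. Second, let the operating point, the subspace and the linear model be arbitrary, again with small inputs excluded. If $\varepsilon>s(\theta)$, every system has measure at most $\varepsilon L$ on a range whose radius is independent of $n$. This fails if $\varepsilon<s(\theta)$. For $\varepsilon$ below a small absolute multiple of $\sqrt\theta$, the guaranteed radius is doubly exponentially small in $n$.
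\end{abstract}

\section{Introduction}

Linear design methods can be applied to a nonlinear plant once a linear model and a bound on its error are available. The smallest error gain over a class of linear models is a nonlinearity measure \cite{SA}. For an unknown plant, it has to be bounded by experiments.

Under a Lipschitz assumption, such bounds are obtained for gains and conic relations in \cite{MoA} and for nonlinearity measures in \cite{MA19}. Martin and Allg\"ower \cite{MA20} reduce the amount of data by a branch-and-bound scheme built on the set-membership model of \cite{MN}. Their inputs are spanned by $\mu$ orthonormal signals, and their example has $\mu=2$. All these methods cover the input set, so their worst-case number of experiments is exponential in $\mu$. The same holds for certified Lipschitz optimization, whose complexity is analysed in \cite{BCG,Zh}. Random excitations, as used for the best linear approximation in \cite{PS}, require little data but describe only the average error.

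A related question is whether a small nonlinearity measure can always be reached by shrinking the operating range. In Banach space theory, this is the affine approximation problem of \cite{BJLPS,LN}. For a fixed tolerance and $\mu$ input directions, the radius guaranteed by \cite{HLN,HN} is $\exp(-e^{C\mu})$. The examples in \cite{HLN} only force a radius $e^{-c\mu}$, and \cite[Question~6]{HLN} asks for the true rate.

Here we show that both problems are governed by the ratio $\theta=\mu/n$ of the number of basis signals to the signal length, through the function
\begin{equation}\label{eq:s}
s(\theta)=\begin{cases}2\sqrt{\theta(1-\theta)},&\theta\le1/2,\\ 1,&\theta\ge1/2.\end{cases}
\end{equation}
Let $\varepsilon$ be the tolerance relative to the Lipschitz constant, and exclude small inputs as in \cite{MA20}. If $\varepsilon>s(\theta)$, a number of experiments independent of $\mu$ and $n$ yields, with high probability, a linear time-invariant (LTI) model and a bound on its worst-case error over a uniformly random subspace. The bound is within $\varepsilon$ of the nonlinearity measure with respect to LTI models that obey the same gain bound as the plant. If $\varepsilon<s(\theta)$, every method needs exponentially many experiments (Theorem~\ref{thm:inf}).

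If $\varepsilon>s(\theta)$, every Lipschitz system is also $\varepsilon$-close to a linear map on some $\mu$-dimensional range whose radius does not depend on $\mu$ and $n$. This is false for $\varepsilon<s(\theta)$. For $\varepsilon\le c_0\sqrt\theta$, with a small absolute constant $c_0$, the radius can be doubly exponentially small however the subspace is chosen (Theorem~\ref{thm:range}). Thus the guaranteed radius drops from a constant to a doubly exponentially small value within a constant factor of $\mu=\varepsilon^2n$. As in \cite{MA20}, the plant is an arbitrary Lipschitz map between trajectories. We do not claim that the plants in our negative results are causal or time-invariant.

The positive results follow the idea of Milman's proof of Dvoretzky's theorem \cite{Mi}, by which a scalar Lipschitz function is nearly constant on the sphere of a random subspace. We use Gordon's inequality \cite{Go} and a Gaussian variant of the mean-square estimates of \cite{Do,HN}. The doubly exponential example adds perturbations at many scales, as do the examples in \cite{LN,HLN}. Its Jacobian is controlled by a weighted version of the logarithmic barrier of \cite{NN}.

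Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:thr} derives the threshold. Sections~\ref{sec:inf} and~\ref{sec:range} treat inference and operating ranges. Section~\ref{sec:con} contains the multiscale construction, and Section~\ref{sec:ex} a short example.

\section{Problem setup and nonlinearity measures on subspaces}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\Ball$ for the closed unit ball and $f'$ for a Jacobian. The letters $c,C$ denote positive absolute constants that may change from line to line. Outputs are scaled so that the known Lipschitz constant is $L=1$.

\begin{assu}[Plant]\label{as}
The map $N:\Ball\subset\R^n\to\R^n$ from input to output trajectories is $1$-Lipschitz, and $N(0)=0$.
\end{assu}

An \emph{operating range} $(u_0,\V,r)$ consists of a point $u_0$, a subspace $\V$ of dimension $\mu$ and a radius $r>0$ with $\|u_0\|+r\le1$.

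\begin{defn}[Nonlinearity measure]
For a set $\mathcal G$ of matrices and $\tau\in[0,1/2]$, the measure $\Phi^{\mathcal G}_\tau(u_0,\V,r)$ is
\begin{equation*}
\inf_{G\in\mathcal G}\ \sup_{\substack{u\in\V\setminus\{0\}\\ \tau r\le\|u\|\le r}}\frac{\|N(u_0+u)-N(u_0)-Gu\|}{\|u\|}.
\end{equation*}
We omit $\mathcal G$ if it consists of all $n\times n$ matrices.
\end{defn}

For $\tau=0$, this is the additive error measure of \cite{SA}. As explained in \cite{MA20}, informative upper bounds from finitely many samples require $\tau>0$. From now on, $\tau\in(0,1/2]$ and $\theta\in(0,1]$ are fixed, and $\mu=\lceil\theta n\rceil$. The class $\T$ consists of the lower triangular Toeplitz matrices of norm at most one.

We use the following standard facts \cite{MS,Go,DS}.
\begin{itemize}
\item[(F1)] Let $X$ be uniformly distributed on the $n\times k$ matrices with orthonormal columns, $k<n$. If $\varphi$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\Pr(|\varphi(X)-\Ex\varphi(X)|>t)\le2e^{-cnt^2}$. For $k=1$ and $x\in\Ball$, $\Pr(\langle x,X\rangle>t)\le e^{-nt^2/2}$. If $X$ is standard Gaussian instead, each one-sided deviation of $\varphi(X)$ by $t$ has probability at most $e^{-t^2/2}$.
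\item[(F2)] A subset of the unit ball of a $p$-dimensional normed space contains a $\delta$-net of at most $(1+2/\delta)^p$ points.
\item[(F3)] For a standard Gaussian $p\times q$ matrix $\Gamma$, a standard Gaussian $g\in\R^q$ and a nonempty closed set $S$ of unit vectors,
\[
\Ex\min_{u\in S}\|\Gamma u\|\ge\sqrt p-1-\Ex\max_{u\in S}\langle g,u\rangle .
\]
\item[(F4)] For the same matrix, $\Ex\|\Gamma\|\le\sqrt p+\sqrt q$. If $p\le q$, its $p$-th singular value satisfies $\Ex\sigma_p(\Gamma)\ge\sqrt q-\sqrt p$.
\end{itemize}

\section{From typical to worst-case inputs}\label{sec:thr}

Suppose that a linear model fits the plant along most rays. We first bound the worst-case error on a random subspace, and then show that the bound cannot be improved.

\subsection{An upper bound}

For $\eta\in(0,1/10]$, define the angle
\begin{equation}\label{eq:alpha}
\alpha=\min\{\arcsin\sqrt{\mu/n}+\eta,\ \pi/4\}.
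\end{equation}
Then $\sin2\alpha\le s(\mu/n)+2\eta$.

\begin{thm}\label{thm:up}
Let Assumption~\ref{as} hold, $n\ge144\eta^{-4}$ and $\|G\|\le1$. Suppose that the set $\mathcal Z$ of unit vectors $z$ with
\begin{equation}\label{eq:ray}
\|N(az)-aGz\|\le\sigma\max\{a,\tau\}\quad\forall a\in[0,1]
\end{equation}
has normalized measure at least $1-\eta^2/6$. Then a uniformly random $\V$ satisfies, with probability at least $1-e^{-c\eta^4n}$,
\begin{equation*}
\|N(u)-\cos(2\alpha)Gu\|\le(\sigma+\sin2\alpha)\|u\|
\end{equation*}
for all $u\in\V$ with $\tau\le\|u\|\le1$.
\end{thm}
\begin{proof}
The claim is trivial for $\alpha=\pi/4$, so let $\alpha<\pi/4$. Let $S$ be the set of unit vectors whose angle to every $z\in\mathcal Z$ is at least $\alpha$. We show that $\V$ misses $S$, and may assume $S\ne\emptyset$. If $g/\|g\|\in\mathcal Z$, then $\langle g,u\rangle\le\|g\|\cos\alpha$ on $S$. Hence
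\[
\Ex\max_{u\in S}\langle g,u\rangle\le\sqrt n(\cos\alpha+\eta^2/6).
\]
Realize $\V$ as the kernel of a standard Gaussian $(n-\mu)\times n$ matrix $\Gamma$. We have $\sqrt{n-\mu}=\sqrt n\cos(\alpha-\eta)$ and $\cos(\alpha-\eta)-\cos\alpha\ge1-\cos\eta\ge\eta^2/3$. Thus (F3) gives $\Ex\min_S\|\Gamma u\|\ge\eta^2\sqrt n/12$. By (F1), the minimum is positive with the stated probability.

On this event, each $u\in\V$ with $\tau\le\|u\|\le1$ makes an angle $\phi\le\alpha$ with some $z\in\mathcal Z$. Put $\lambda=\cos2\alpha$, and let $\tilde u$ be the mirror image of $u$ in the line $\R z$. The segment from $\tilde u$ to $\lambda u$ meets this line at a point $az$ with $0\le a\le\|u\|$. Therefore,
\begin{align*}
\|N(u)-\lambda Gu\|&\le\|u-az\|+\sigma\|u\|+\|az-\lambda u\|\\
&=\|\tilde u-\lambda u\|+\sigma\|u\|.
\end{align*}
Finally, $\|\tilde u-\lambda u\|^2=(1-2\lambda\cos2\phi+\lambda^2)\|u\|^2$, which is at most $(1-\lambda^2)\|u\|^2$.
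\end{proof}

\subsection{A plant that attains the bound}

Fix $\kappa>0$ and draw independent uniform unit vectors $w_1,\dots,w_{n^3}$. With $\nu_0=n^{-9/20}$ and $\gamma=(1+4\nu_0/\kappa^2)^{-1}$, define
\begin{equation}\label{eq:fold}
N(u)=\gamma\Big(u-2\sum_i(\langle u,w_i\rangle-\kappa)_+\,w_i\Big).
\end{equation}
This plant is linear at most inputs, but it is folded along many hyperplanes.

\begin{thm}\label{thm:fold}
With probability $1-o(1)$ as $n\to\infty$, the plant \eqref{eq:fold} satisfies Assumption~\ref{as} and, uniformly over all operating ranges,
\[
\Phi_\tau(u_0,\V,r)\ge s(\theta)-(2\kappa+o(1))/r .
\]
\end{thm}
\begin{proof}
The measure does not increase on passing to a subspace of $\V$, so we may assume $\theta\le1/2$. Put $\nu=n^{-1/5}$. By (F1), with probability $1-o(1)$ we have $|\langle w_i,w_j\rangle|\le\nu_0$ for all $i\ne j$. The Gram matrix of any $q$ of the vectors then has norm at most $1+q\nu_0$. For large $n$, this implies
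\begin{equation}\label{eq:few}
\#\{i:|\langle x,w_i\rangle|\ge t\}\le2/t^2\quad\forall x\in\Ball,\ t\ge\nu .
\end{equation}
Thus at most $2/\kappa^2$ terms in \eqref{eq:fold} are nonzero at any $u\in\Ball$. On each affine piece, $N'/\gamma$ is symmetric with eigenvalues in $[-1-4\nu_0/\kappa^2,1]$. This proves Assumption~\ref{as}.

Let $\Pi$ be an orthogonal projection of rank $\mu$. Call a singleton $\{i\}$ \emph{bad} if $|\|\Pi w_i\|^2-\mu/n|>\nu$, and a pair $\{i,j\}$ bad if $|\langle\Pi w_i,w_j\rangle|>\nu$. For fixed $\Pi$, and with $\nu/2$ in place of $\nu$, the probability that there are $n^2$ disjoint bad sets is at most $(2n^6e^{-cn^{3/5}})^{n^2}$, by (F1) and independence. The projections have a $\nu/2$-net of size $(5/\nu)^{n^2}$. Hence, with probability $1-o(1)$, no $\Pi$ has $n^2$ disjoint bad sets. Every bad set meets a maximal disjoint family, and by \eqref{eq:few} each index lies in at most $2n^{2/5}$ bad pairs. So for every $\Pi$, only $O(n^{12/5})$ indices lie in a bad set.

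Now fix an operating range and a matrix $G$. Let $\mathcal F$ be a $\mu$-dimensional subspace containing $(\gamma I-G)\V$. Among the $n^3$ indices, there is an $i$ with $|\langle u_0,w_i\rangle|\le\nu$ that lies in no bad set of $\Pi_\V$ or $\Pi_{\mathcal F}$. Take $u=r\Pi_\V w_i/\|\Pi_\V w_i\|$. Then $\langle u,w_i\rangle=r\sqrt\theta+o(1)$, and $\langle u,w_j\rangle=o(1)$ uniformly in $j\ne i$. At most $4/\kappa^2$ terms in \eqref{eq:fold} are nonzero at $u_0$ or $u_0+u$. Therefore,
\[
N(u_0+u)-N(u_0)-Gu=(\gamma I-G)u-2bw_i+o(1)
\]
with $b=(r\sqrt\theta-\kappa)_+$. The first term lies in $\mathcal F$, and $w_i$ has distance $\sqrt{1-\theta}+o(1)$ from $\mathcal F$. The norm of the error is thus at least $rs(\theta)-2\kappa-o(1)$.
\end{proof}

\section{Data-driven inference on random input subspaces}\label{sec:inf}

In this section, the plant is fixed first, and then $\V$ is drawn uniformly at random. A \emph{procedure} receives $\V$, evaluates $N$ at no more than $D$ inputs in $\Ball$ and returns a number $\hat\Phi$. It may choose the inputs adaptively and at random, inside or outside $\V$.

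\begin{defn}[Excess]
A procedure has excess $\varepsilon$ if, for every plant satisfying Assumption~\ref{as},
\begin{equation}\label{eq:excess}
\Phi^\T_\tau(0,\V,1)\le\hat\Phi\le\Phi^\T_0(0,\V,1)+\varepsilon
\end{equation}
holds with probability at least $2/3$.
\end{defn}

For every $\varepsilon\in(0,1)$, $(C/\varepsilon\tau)^\mu$ experiments suffice: fit a model on an $\varepsilon\tau/2$-net of the input set and add $\varepsilon$ to its error. The following scheme uses the same kind of fit, a semidefinite program as in \cite{MA19}, on far fewer samples.

\begin{algo}[Inference from random rays]\label{alg}
Choose $\eta\in(0,1/10]$.
\begin{itemize}
\item[1)] Draw a uniformly random orthonormal family $z_1,\dots,z_k$, where $k=\lceil C\eta^{-2}\log(3/\eta)\rceil$.
\item[2)] Let $\mathcal A$ consist of $1,1-\eta,(1-\eta)^2,\dots$, down to the first number below $\eta\tau$. Measure $N(az_i)$ for all $a\in\mathcal A$ and $i\le k$.
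\item[3)] With $F_G(z)=\max_{a\in\mathcal A}\|N(az)-aGz\|/a$, compute $\hat\sigma=\min_{G\in\T}\max_iF_G(z_i)$ and a minimizer $\hat G$.
\item[4)] With $\alpha$ from \eqref{eq:alpha}, return the model $\cos(2\alpha)\hat G$ and the bound $\hat\Phi=\hat\sigma+6\eta+\sin2\alpha$.
\end{itemize}
\end{algo}

The number of experiments is $O(\eta^{-3}\log^2(1/\eta\tau))$, regardless of $\mu$ and $n$. The experiments do not depend on $\V$, so one data set serves for nearly all subspaces.

\begin{thm}[Number of experiments]\label{thm:inf}
For all sufficiently large $n$, the following holds.
\begin{itemize}
\item[(a)] If $\varepsilon>s(\theta)$, then Algorithm~\ref{alg} with $\eta=\min\{(\varepsilon-s(\theta))/13,1/10\}$ has excess $\varepsilon$. With probability at least $1-e^{-c\eta^4n}$, \eqref{eq:excess} holds and the returned model has error at most $\hat\Phi\|u\|$ for all $u\in\V$ with $\tau\le\|u\|\le1$.
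\item[(b)] If $\varepsilon<s(\theta)$, then every procedure with excess $\varepsilon$ has $D\ge\exp(c(s(\theta)-\varepsilon)^2n)$.
\end{itemize}
\end{thm}
\begin{proof}
(a) The function $F_G(z)$ is $2$-Lipschitz in $z$ and $1$-Lipschitz in $G$. Let $\bar F_G$ be its mean over the sphere. The average of the values $F_G(z_i)$ is $2/\sqrt k$-Lipschitz in $(z_1,\dots,z_k)$, and $\T$ has an $\eta$-net of size $(3/\eta)^n$. If the constant in step 1) is large enough, (F1) gives
\begin{equation}\label{eq:unif}
\max_iF_G(z_i)\ge\bar F_G-3\eta\quad\forall G\in\T
\end{equation}
with probability at least $1-e^{-n}$. Then $\bar F_{\hat G}\le\hat\sigma+3\eta$, so $F_{\hat G}\le\hat\sigma+4\eta$ on a subset of the sphere of measure at least $1-\eta^2/6$.

Each $z$ in this subset satisfies \eqref{eq:ray} with $G=\hat G$ and $\sigma=\hat\sigma+6\eta$. Indeed, for $a\ge\eta\tau$ there is an amplitude of $\mathcal A$ in $[(1-\eta)a,a]$, and for $a<\eta\tau$ the error is at most $2\eta\tau$. Since $\V$ is independent of the experiments, Theorem~\ref{thm:up} proves the error bound and the first inequality in \eqref{eq:excess}.

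Let $G^*$ minimize $\bar F_G$ over $\T$. By (F1), $\hat\sigma\le\max_iF_{G^*}(z_i)\le\bar F_{G^*}+\eta$, except with probability $2ke^{-c\eta^2n}$. Applying \eqref{eq:unif} to $k$ random orthonormal vectors of $\V$ gives $\Phi_0^\T(0,\V,1)\ge\bar F_{G^*}-3\eta$, except with probability $e^{-n}$. Hence
\[
\hat\Phi\le\Phi_0^\T(0,\V,1)+s(\mu/n)+12\eta .
\]
Since $s(\mu/n)\to s(\theta)$, the second inequality in \eqref{eq:excess} follows.

(b) Let $\kappa=(s(\theta)-\varepsilon)/3$. The linear plant $\gamma I$ belongs to $\T$, so the procedure returns $\hat\Phi\le\varepsilon$ for it with probability at least $2/3$. The inputs used in this run are independent of the vectors $w_i$. By (F1), the plant \eqref{eq:fold} gives the same outputs at all of them, except with probability $Dn^3e^{-\kappa^2n/2}$. By Theorem~\ref{thm:fold}, with probability $1-o(1)$ this plant satisfies Assumption~\ref{as} and $\Phi^\T_\tau(0,\V,1)>\varepsilon$ for every $\V$. For such a plant, the procedure must return $\hat\Phi>\varepsilon$ with probability at least $2/3$. Thus $Dn^3e^{-\kappa^2n/2}\ge1/3-o(1)$.
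\end{proof}

\begin{rmk}
Suppose that the output for each input $u$ is measured with an error of norm at most $\delta\|u\|$. Then each $F_G(z_i)$ changes by at most $\delta$. After adding $\delta$ to $\hat\Phi$, part (a) holds with excess $\varepsilon+2\delta$.
\end{rmk}

\section{Size of a nearly linear operating range}\label{sec:range}

We now choose the operating range to suit the plant, and allow arbitrary linear models.

\begin{defn}[Guaranteed radius]
Let $R_n(\theta,\varepsilon)$ be the supremum of all $R\ge0$ such that every plant satisfying Assumption~\ref{as} has an operating range with $r\ge R$ and $\Phi_\tau(u_0,\V,r)\le\varepsilon$.
\end{defn}

The last part of the next theorem relies on the following proposition, which is proved in Section~\ref{sec:con}.

\begin{prop}\label{prop}
There is an absolute constant $\beta\ge2$ with the following property. For all integers $1\le m\le d/4$, there is a $1$-Lipschitz map $f:\R^d\to\R^m$ such that, for every $x\in\Ball$, every subspace $\W$ with $\dim\W\ge d/2$ and every $r\in[\exp(-\beta^m),1]$, the set $x+(\W\cap r\Ball)$ contains points $y$ and $y\pm h$ with
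\[
\|f(y+h)-2f(y)+f(y-h)\|\ge\beta^{-119}r .
\]
\end{prop}

\begin{thm}[Operating ranges]\label{thm:range}
There is an absolute constant $c_0>0$ such that the following holds for fixed $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $\varepsilon>s(\theta)$, then $R_n(\theta,\varepsilon)\ge\exp(-C\eta^{-5}\tau^{-3})$ for all large $n$, where $\eta=\min\{\varepsilon-s(\theta),1\}/10$.
\item[(b)] If $\varepsilon<s(\theta)$, then $R_n(\theta,\varepsilon)\to0$ as $n\to\infty$.
\item[(c)] If $\varepsilon\le c_0\sqrt\theta$, then for all large $n$,
\[
\exp(-(2/\varepsilon\tau)^{C\mu})\le R_n(\theta,\varepsilon)\le\exp(-e^{c\mu}).
\]
\end{itemize}
\end{thm}
\begin{proof}
(a) Extend $N$ to $\R^n$ by composing it with the nearest-point projection onto $\Ball$, and put $f(x)=2N(x/2)$. Let $x,g$ be independent centred Gaussian vectors with covariance $I/n$. Let $m_k$ be the mean square of the part of $f$ of Hermite degree $k$. The part of $f'$ of degree $k-1$ has mean square $nkm_k$, so
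\[
\textstyle\sum_kkm_k=\Ex\|f'(x)\|_F^2/n\le1.
\]
For $0\le\rho\le r\le1$, put $b_\rho=\sqrt{1-\rho^2}$, $x_\rho=b_\rho x+\rho g$ and $G(x)=\Ex_gf'(x_r)$. Then $\|G(x)\|\le1$. By Mehler's formula, averaging a function of $x_\rho$ over $g$ multiplies its part of degree $k$ by $b_\rho^k$. Together with integration by parts in $g$, this gives
\begin{align}
&\Ex\|f(x_\rho)-f(x)-\rho G(x)g\|^2\label{eq:herm}\\
&=\sum_{k\ge1}m_k\big[2(1-b_\rho^k)-2\rho^2k(b_\rho b_r)^{k-1}+\rho^2kb_r^{2k-2}\big].\nonumber
\end{align}
Since $b_\rho\ge b_r$, the bracket is at most $2(1-b_\rho^k)-\rho^2kb_r^{2k-2}$. Moreover, $2(1-b_\rho^k)\le k\rho^2(1+\rho^2)$ and $b_r^{2k-2}\ge1-(k-1)r^2$. Hence the bracket is at most
\[
\min\{2,k^2r^4\}=kr^2\min\{2/(kr^2),\,kr^2\}.
\]
Put $\xi=\eta\tau$ and $T=\lceil50\eta^{-2}\xi^{-3}\rceil$. For every $k$, the last minimum sums to at most $4$ over the radii $r=2^{-j}\xi$, $0\le j<T$. So for one of these radii, \eqref{eq:herm} is at most $4r^2/T$ for all $\rho\le r$. Fix this $r$.

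By Markov's inequality, the norm in \eqref{eq:herm} is at most $\xi r$ for all multiples $\rho\le r$ of $\xi r$, except with probability $4/(T\xi^3)\le2\eta^2/25$. With probability $1-o(1)$, both $\|x\|$ and $\|g\|$ lie in $[1-\xi,1+\xi]$. On these events, $z=g/\|g\|$ satisfies $\|x_\rho-x-\rho z\|\le3\xi r$ and $\rho\|g-z\|\le\xi r$. Passing from a multiple of $\xi r$ to an arbitrary $\rho$ costs another $2\xi r$. Thus
\begin{equation}\label{eq:goodray}
\|f(x+\rho z)-f(x)-\rho G(x)z\|\le7\eta\tau r\quad\forall\rho\in[0,r].
\end{equation}
For large $n$, Fubini's theorem gives an $x$ with $\|x\|\le1+\xi$ for which \eqref{eq:goodray} holds on a set of unit vectors $z$ of measure at least $1-\eta^2/6$. Apply Theorem~\ref{thm:up} to $u\mapsto(f(x+ru)-f(x))/r$ with $\sigma=7\eta$. For all but an exponentially small fraction of the subspaces,
\[
\Phi_\tau(x/2,\V,r/2)\le s(\mu/n)+9\eta\le\varepsilon .
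\]
Since $r/2\ge2^{-T}\xi$, part (a) follows.

(b) Given $R>0$, apply Theorem~\ref{thm:fold} with $\kappa=R(s(\theta)-\varepsilon)/3$. It shows that $R_n(\theta,\varepsilon)\le R$ for large $n$.

(c) By \cite[Theorem~2]{HN}, for $\delta\le1/2$, a $1$-Lipschitz map from a $\mu$-dimensional unit ball into Hilbert space is within $\delta r$ of an affine map on some sub-ball of radius $r\ge\exp(-\delta^{-C\mu})$. Restricting $N$ to any $\V$ and taking $\delta=\varepsilon\tau/2$ gives the lower bound.

For the upper bound, put $d=\lfloor\mu/4\rfloor$ and $p=\lceil400n/d\rceil$. We first find a matrix $\Gamma$ with $\|\Gamma\|\le1$, consisting of $p$ blocks $\Gamma_j\in\R^{d\times n}$, such that
\begin{equation}\label{eq:blocks}
\max_j\sigma_{\lceil d/2\rceil}(\Gamma_jV)\ge\sigma_*:=\sqrt\theta/750
\end{equation}
for all $V\in\R^{n\times\mu}$ with orthonormal columns.

Start with a standard Gaussian $\Gamma$. Let $\Theta(V)$ be the Frobenius distance from $\Gamma V$ to the set of matrices all of whose $p$ blocks have rank less than $d/2$. Then
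\[
\Theta(V)^2=\sum_{j=1}^p\sum_{i=\lceil d/2\rceil}^d\sigma_i(\Gamma_jV)^2 .
\]
In particular, $\Theta(V)\ge\sqrt{d/(2p)}\sum_j\sigma_d(\Gamma_jV)$, and (F4) gives $\Ex\Theta(V)\ge\sqrt{pd\mu}/3$. By (F1), $\Theta(V)\ge\sqrt{pd\mu}/6$ except with probability $e^{-pd\mu/72}$. The matrices $V$ have a $1/36$-net of size $73^{n\mu}$, and $400/72>\log73$. So with positive probability this bound holds on the whole net and $\|\Gamma\|\le3\sqrt{pd}$. Then $\Theta(V)\ge\sqrt{pd\mu}/12$ for every $V$, and hence $\max_j\sigma_{\lceil d/2\rceil}(\Gamma_jV)\ge\sqrt\mu/12$. Dividing $\Gamma$ by $3\sqrt{pd}\le3\sqrt{401n}$ yields \eqref{eq:blocks}.

Let $m=\lfloor n/p\rfloor$. For large $n$, we have $\mu/2000\le m\le d/4$. With $f$ from Proposition~\ref{prop}, define
\[
N(u)=\big(f(\Gamma_ju)-f(0)\big)_{j=1}^p\in\R^{pm}\subset\R^n .
\]
This plant satisfies Assumption~\ref{as}. Consider an operating range with $\sigma_*r/4\ge\exp(-\beta^m)$. The set $\{u\in\V:\tau r\le\|u\|\le r\}$ contains a ball of $\V$ of radius $r/4$, with centre $u_1$. By \eqref{eq:blocks}, some $\Gamma_j|_\V$ has a linear right inverse of norm at most $1/\sigma_*$ on a subspace $\W$ of dimension $\lceil d/2\rceil$.

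Apply Proposition~\ref{prop} at $\Gamma_j(u_0+u_1)$ with this $\W$ and the radius $\sigma_*r/4$, and lift the three points by the right inverse. The second difference of $N$ at the lifted points has norm at least $\beta^{-119}\sigma_*r/4$. It has norm at most $4r\Phi_\tau(u_0,\V,r)$, because second differences of affine maps vanish. Hence $\Phi_\tau(u_0,\V,r)>c_0\sqrt\theta$ with $c_0=\beta^{-119}/20000$. Therefore $R_n(\theta,\varepsilon)\le4\sigma_*^{-1}\exp(-\beta^m)$, which proves (c).
\end{proof}

\begin{rmk}
Proposition~\ref{prop} applies in particular to $\W=\R^d$. The rate asked for in \cite[Question~6]{HLN} is therefore doubly exponential for small fixed tolerances. Our constants do not reach the tolerance $1/4$ that is singled out there.
\end{rmk}

\section{A map that is nonlinear on all large slices}\label{sec:con}

This section proves Proposition~\ref{prop}. We add about $\beta^m$ generations of bumps at decreasing scales, and keep the norm of the Jacobian below one with a barrier function. The barrier gives row $i$ the weight $\beta^i$. The cost of a bump in one row is passed on to successively cheaper rows, so that each generation raises the barrier by at most one in total. The constants $C$ do not depend on $\beta$, $d$ or $m$, and $\beta$ is chosen large compared with all of them.

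\subsection{A weighted barrier}

For $A\in\R^{m\times d}$ with $\|A\|<1$, put $P=I-AA^T$ and $Q=I-A^TA$. Factor $P=UU^T$ with $U$ upper triangular. For the square matrices $P$, $U$ and $Z$ below, a subscript $i$ denotes the principal submatrix with indices $i,\dots,m$. For $m\times d$ matrices, it denotes the rows $i,\dots,m$. Define
\[
\Psi(A)=-\sum_{i=1}^mc_i\log\det P_i,
\]
where $c_1=\beta$ and $c_i=\beta^i-\beta^{i-1}$ for $i\ge2$. All summands of $\Psi$ are nonnegative. Put $W=\mathrm{diag}(\beta,\dots,\beta^m)$ and $B=U^{-1}AQ^{1/2}$. From $AQA^T=P-P^2$, we obtain
\begin{equation}\label{eq:B}
BB^T=I-U^TU .
\end{equation}
Write a perturbation of $A$ as $\Delta=UXQ^{1/2}$, and define
\begin{align*}
\|\Delta\|_A&=\|X\|=\|P^{-1/2}\Delta Q^{-1/2}\|,\\
|\Delta|_A^2&=\|W^{1/2}X\|_F^2=\textstyle\sum_ic_i\|P_i^{-1/2}\Delta_iQ^{-1/2}\|_F^2,\\
\ell_A(\Delta)&=2\,\mathrm{tr}(B^TWX).
\end{align*}
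The second line uses $P_i=U_iU_i^T$ and $\Delta_i=U_iX_iQ^{1/2}$. Note that $\|\Delta\|\le\|\Delta\|_A$.

We write $A\sim\tilde A$ if $P/2\preceq\tilde P\preceq2P$ and $Q/2\preceq\tilde Q\preceq2Q$. In that case, both norms and the ellipsoid $Q^{-1/2}\Ball$ change by a factor of at most $2$ when $A$ is replaced by $\tilde A$.

\begin{lem}\label{lem:taylor}
If $\|\Delta\|_A\le1/10$, then $\|A+\Delta\|<1$, $A+\Delta\sim A$ and
\[
|\Psi(A+\Delta)-\Psi(A)-\ell_A(\Delta)|\le10|\Delta|_A^2 .
\]
\end{lem}
\begin{proof}
The perturbation changes $P$ into $U(I-Z)U^T$, where $Z=BX^T+XB^T+XQX^T$. Since $\|B\|\le1$, we have $\|Z\|\le0.21$. The same argument for $A^T$ treats $Q$. Moreover, $P_i$ becomes $U_i(I-Z_i)U_i^T$. We have $\|Z_i\|_F\le3\|X_i\|_F$ and
\begin{align*}
|\log\det(I-Z_i)+\mathrm{tr}\,Z_i|&\le\|Z_i\|_F^2,\\
|\mathrm{tr}\,Z_i-2\,\mathrm{tr}(B_i^TX_i)|&\le\|X_i\|_F^2 .
\end{align*}
Multiply by $c_i$ and sum over $i$.
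\end{proof}

\subsection{A compensated bump}

\begin{lem}\label{lem:bump}
Let $\|A\|<1$ and $\|P\|\ge1/4$. For a centre $a\in\R^d$ and a scale $\rho>0$, put $z=z(x)=Q^{1/2}(x-a)/\rho$. There are a smooth map $\psi:\R^d\to\R^m$ and a function $H\ge0$, both vanishing for $\|z\|>2\beta^2$, with the following properties.
\begin{itemize}
\item[(i)] $\|\psi\|\le\rho$, and $\|\psi\|\ge\beta^{-4}\rho/4$ where $\|z\|\le\beta^{-3}$.
\item[(ii)] $\|\psi'\|_A\le C\beta^{-2}$, $|\psi'|_A^2\le CH$ and $\ell_A(\psi')+\beta^{1/2}H\le1$.
\item[(iii)] If $S\subset\R^d$ and $\mathrm{diam}\,z(S)\le\xi$, there is a constant matrix $F$ such that $\|\psi'-F\|_A\le C\xi$ and $|\psi'-F|_A^2\le C\xi^2H$ at every point of $S$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Directions.} Since $\|U\|\ge1/2$, there is a least $J\in\{0,\dots,m-1\}$ such that the first $J+1$ columns of $U$ form a matrix of norm at least $1/2$. Choose a unit vector $p_0$, supported on the first $J+1$ indices, with $\|Up_0\|\ge1/2$.

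By \eqref{eq:B}, the Gram matrix of the first $J$ rows of $B$ is at least $\frac34I$. Orthonormalizing these rows in the order $J,\dots,1$ gives orthonormal vectors $e_t=B^T\gamma_t$, $t=1,\dots,J$. Here $\gamma_t$ is supported on the indices $J+1-t,\dots,J$, and $\|\gamma_t\|\le2$. Put $\omega_t=\beta^{J+1-t}$ for $0\le t\le J+1$, and $p_t=\omega_tW^{-1}\gamma_t$ for $1\le t\le J$. Then
\begin{equation}\label{eq:p}
\begin{gathered}
\|p_t\|\le2,\quad p_t^TWp_t\le4\omega_t\quad(t\ge0),\\
\|B^TWp_0\|\le\omega_0,\qquad B^TWp_t=\omega_te_t\quad(t\ge1).
\end{gathered}
\end{equation}
Complete the $e_t$ to an orthonormal basis, with coordinates $z_1,\dots,z_d$.

\emph{Profiles.} For $t=0,\dots,J$, define the increasing closed sets
\[
\Omega_t=\Big\{z:\beta^{-4}\sum_{i\le t}z_i^2+\sum_{i>t}z_i^2\le2-2^{-t}\Big\}\subset2\beta^2\Ball .
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth odd nondecreasing $\vartheta_0$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. The function $\vartheta(v)=\vartheta_0(v)(1-\chi(|v|/\beta^2))$ vanishes for $|v|\ge\beta^2$. It satisfies $\vartheta'\ge-C\beta^{-2}$ and $(1+|v|)^j|\vartheta^{(j)}(v)|\le C$ for $j=0,1,2$.

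Put $\varphi_0(z)=1-\chi(\|z\|^2)$. For $t\ge1$, put
\begin{align*}
b&=2-2^{-t}-\beta^{-4}\textstyle\sum_{i<t}z_i^2-\sum_{i>t}z_i^2,\\
\varphi_t(z)&=-\chi(2^tb)\sqrt b\,\vartheta(z_t/\sqrt b),
\end{align*}
with $\varphi_t=0$ where $b\le0$. Each $\varphi_t$ is smooth and vanishes outside $\Omega_t$. On its support, $2^{-t-1}\le b\le2$, $\|\nabla b\|\le3$ and $\|\nabla^2b\|\le2$. The chain rule therefore gives
\begin{equation}\label{eq:phi}
|\varphi_t|+\|\nabla\varphi_t\|+\|\nabla^2\varphi_t\|\le C4^t\one_{\Omega_t}.
\end{equation}
The quantity $b$ does not depend on $z_t$, and $z_t^2\le b-2^{-t}$ on $\Omega_{t-1}$. So for $t\ge1$, we have $\varphi_t=-z_t$ on $\Omega_{t-1}$, and
\begin{equation}\label{eq:drain}
\partial\varphi_t/\partial z_t\le-\one_{\Omega_{t-1}}+C\beta^{-2}\one_{\Omega_t}.
\end{equation}

\emph{The bump.} Put $\alpha_0=\beta^{-4}$ and $\alpha_t=\beta^{-2}32^{-t}$ for $t\ge1$. Define
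\[
\psi=\rho\sum_{t=0}^J\alpha_t\varphi_t(z)Up_t,\qquad H=\sum_{t=0}^J32^t\alpha_t^2\omega_t\one_{\Omega_t}(z).
\]
Then $\|\psi\|\le C\beta^{-2}\rho$. Where $\|z\|\le\beta^{-3}$, we have $\varphi_0=1$ and $\varphi_t=-z_t$, so $\|\psi\|\ge\rho(\beta^{-4}/2-\beta^{-5})$. This proves (i).

We have $\psi'=UXQ^{1/2}$ with $X=\sum_t\alpha_tp_t\nabla\varphi_t^T$. By \eqref{eq:p} and \eqref{eq:phi}, $\|X\|\le C\beta^{-2}$. By the Cauchy--Schwarz inequality,
\[
\|W^{1/2}X\|_F\le C\textstyle\sum_t4^t\alpha_t\sqrt{\omega_t}\,\one_{\Omega_t}\le C\sqrt H .
\]
Now bound $\ell_A(\psi')+\beta^{1/2}H$ by \eqref{eq:p} and \eqref{eq:drain}. The index $t=0$ contributes at most $C\beta^{-4}\omega_0\one_{\Omega_0}\le\alpha_1\omega_1\one_{\Omega_0}$. An index $t\ge1$ contributes at most
\[
-2\alpha_t\omega_t\one_{\Omega_{t-1}}+\alpha_t\omega_t(C\beta^{-2}+\beta^{-3/2})\one_{\Omega_t}.
\]
The last coefficient is at most $\alpha_t\omega_t/(32\beta)=\alpha_{t+1}\omega_{t+1}$. Hence each positive term with $t<J$ is cancelled by the next negative term. The total is at most $\alpha_{J+1}\omega_{J+1}\le1$, which proves (ii).

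For (iii), choose $\zeta_t\in z(S)$ for each $t$, outside $\Omega_t$ if possible. Then, on $z(S)$,
\[
\|\nabla\varphi_t(z)-\nabla\varphi_t(\zeta_t)\|\le C4^t\xi\,\one_{\Omega_t}(z).
\]
Indeed, if $z\notin\Omega_t$, then $\zeta_t\notin\Omega_t$, and both gradients vanish. Take $F=U(\sum_t\alpha_tp_t\nabla\varphi_t(\zeta_t)^T)Q^{1/2}$ and estimate as for $X$.
\end{proof}

\subsection{Iteration over the scales}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $K=\lfloor\beta^m/4\rfloor$ and $\rho_k=\beta^{-64k}$. Starting from $f_0=0$, we construct smooth maps $f_k=f_{k-1}+g_k$ for $k\le K$, whose Jacobians $A_k=f_k'$ have norm less than one. From here on, subscripts denote generations. Let
\[
\E_k(x)=\rho_k\big(I-A_{k-1}(x)^TA_{k-1}(x)\big)^{-1/2}\Ball .
\]
We maintain the following properties for all $x\in\R^d$.
\begin{itemize}
\item[(P1)] $\|A_{k-1}(y)-A_{k-1}(x)\|_{A_{k-1}(x)}\le\beta^{-7}$ for all $y$ in $S_k(x):=x+\beta^{50}\E_k(x)$.
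\item[(P2)] The map $g_k$ is a finite sum of bumps from Lemma~\ref{lem:bump} of scale $\rho_k$. The bump with centre $a$ is built from a matrix $\hat A_k(a)\sim A_{k-1}(a)$. The \emph{cells} $a+\beta^3\E_k(a)$ are disjoint. We denote the sum of the corresponding functions $H$ by $H_k$.
\item[(P3)] $A_k(x)\sim A_{k-1}(x)$.
\item[(P4)] Pointwise, $\Psi(A_k)-\Psi(A_{k-1})\le1-H_k+\sum_{j<k}2^{j-k}H_j$.
\end{itemize}
We call the set $\{\|z\|\le2\beta^2\}$ the \emph{carrier} of a bump. It lies in $a+4\beta^2\E_k(a)$. Suppose that all generations $j<k$ have been constructed.

\emph{Step 1: Reference matrices.} Fix $x$ and $j<k$. By (P3),
\[
S_k(x)\subset x+\xi\E_j(x),\qquad \xi=\beta^{50}(2\beta^{-64})^{k-j}\le1.
\]
Suppose that $S_k(x)$ meets the carrier of a bump of generation $j$ with centre $a$, at a point $y$. By (P1), (P2) and Lemma~\ref{lem:taylor},
\[
\hat A_j(a)\sim A_{j-1}(a)\sim A_{j-1}(y)\sim A_{j-1}(x).
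\]
Hence $S_k(x)\subset y+8\xi\E_j(a)$. This set lies in the cell of $a$, so it meets no other carrier of generation $j$. Its diameter in the coordinates $z$ of the bump is at most $C\xi$. Let $F_j$ be the matrix from Lemma~\ref{lem:bump}(iii) for $S=S_k(x)$. If $S_k(x)$ meets no carrier of generation $j$, let $F_j=0$.

Define $\hat A_k(x)=\sum_{j<k}F_j$. Changing the base point of the norms from $\hat A_j(a)$ to $A=A_{k-1}(x)$ costs a factor of at most $2^{k-j+3}$. Also, $2^{k-j}\xi\le8\beta^{-14}2^{j-k}$. Summing over $j$, and using the Cauchy--Schwarz inequality for the second line, we obtain for all $y\in S_k(x)$
\begin{equation}\label{eq:ref}
\begin{aligned}
\|A_{k-1}(y)-\hat A_k(x)\|_A&\le C\beta^{-14},\\
|A_{k-1}(y)-\hat A_k(x)|_A^2&\le C\beta^{-28}\textstyle\sum_{j<k}2^{j-k}H_j(y).
\end{aligned}
\end{equation}
This proves (P1) and $\hat A_k(x)\sim A_{k-1}(x)$.

Summing (P4) over the earlier generations gives $\Psi(A_{k-1})\le k-1\le\beta^m/4$. Since $c_m\ge\beta^m/2$, the last diagonal entry of $I-A_{k-1}A_{k-1}^T$ is at least $e^{-1/2}>1/2$. Hence every $\hat A_k(x)$ satisfies the hypothesis of Lemma~\ref{lem:bump}.

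\emph{Step 2: Centres.} Write $\rho=\rho_k$ and $\E=\E_k$. We have $\rho\Ball\subset\E(x)$, and $\beta^{50}\E(x)\subset\Ball$ by (P3). Take a Poisson process on $2\Ball$ with intensity $1/\mathrm{vol}(\beta^5\E(x))$. The centres are those of its points $a$ for which $a+\beta^4\E(a)$ contains no other point. If the cells of $a$ and $\tilde a$ meet, then (P1) gives $\tilde a\in a+5\beta^3\E(a)$. Thus the cells are disjoint. This defines $g_k$ and proves (P2).

Call $y$ a \emph{hit} if the process has exactly one point in $y+3\beta^4\E(y)$, and this point lies in $y+\beta^{-4}\E(y)$. By (P1), that point is a centre. If these two ellipsoids lie in $2\Ball$, their Poisson masses are at most $(6/\beta)^d\le1$ and at least $(\beta^{-9}/2)^d$, respectively. So $y$ is a hit with probability at least $\beta^{-10d}$.

Let $x\in\Ball$ and $\dim\W=\lceil d/2\rceil$. The space $\W_0=\W\cap\ker A_{k-1}(x)$ has dimension at least $d/4$. Hence $x+(\W_0\cap\beta^{49}\rho\Ball)$ contains at least $\beta^{11d}$ points with mutual distances at least $\beta^5\rho$. For each of them, $3\beta^4\E(y)\subset6\beta^4\E(x)$. Moreover, $\E(x)\cap\W_0=\rho\Ball\cap\W_0$. So the sets $y+3\beta^4\E(y)$ are disjoint subsets of $2\Ball$. By independence, the probability that none of these points is a hit is at most $\exp(-\beta^d)$.

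Take a $\beta^{-5}\rho$-net of the points $x\in\Ball$ and a $\beta^{-54}$-net of the projections $\Pi_\W$. By (F2), there are at most $\exp(C(dK+d^2)\log\beta)$ pairs. As $K\le\beta^{d/4}$, this is less than $\exp(\beta^d)$. We fix a realization in which every pair from the nets has a hit.

\emph{Step 3: The barrier.} Outside the cells, (P3) and (P4) are immediate. At a point of the cell of $a$, write $A=\hat A_k(a)$, $Y=A_{k-1}-A$ and $\Delta=g_k'$. By \eqref{eq:ref} and Lemma~\ref{lem:bump}(ii), $\|Y\|_A+\|\Delta\|_A\le C\beta^{-2}$. Lemma~\ref{lem:taylor}, applied first at $A$ and then at $A+Y$, gives $\|A_k\|<1$ and (P3). Applying it at $A$ to the perturbations $Y$ and $Y+\Delta$ gives
\begin{align*}
&\Psi(A_k)-\Psi(A_{k-1})\le\ell_A(\Delta)+20|\Delta|_A^2+30|Y|_A^2\\
&\qquad\le1-(\beta^{1/2}-C)H_k+C\beta^{-28}\textstyle\sum_{j<k}2^{j-k}H_j .
\end{align*}
This implies (P4) and completes the induction. The map $f=f_K$ is $1$-Lipschitz.

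\emph{Step 4: Second differences.} Fix $k\le K$, put $\rho=\rho_k$, and take a pair $(\tilde x,\tilde\W)$ from the nets of Step 2. Let $y$ be its hit and $a$ the corresponding centre. Choose $h\in\tilde\W\cap\ker A_{k-1}(\tilde x)$ with $\|h\|=5\beta^2\rho$. In the coordinates of the bump at $a$, we have $\|z(y)\|\le4\beta^{-4}$. Since $\hat A_k(a)\sim A_{k-1}(a)\sim A_{k-1}(\tilde x)$, we also have
\[
\|z(y\pm h)\|\ge\tfrac52\beta^2-4\beta^{-4}>2\beta^2 .
\]
The segment from $y-h$ to $y+h$ lies in the cell of $a$.

Consider second differences at $y$ and $y\pm h$. That of $g_k$ has norm at least $\beta^{-4}\rho/2$, by Lemma~\ref{lem:bump}(i). That of $f_{k-1}$ has norm at most $2\beta^{-7}\|h\|=10\beta^{-5}\rho$, by (P1) at $a$. The later generations contribute at most $8\rho_{k+1}$. Hence the second difference of $f$ has norm at least $\beta^{-4}\rho/4$.

Now let $x\in\Ball$ and $\W$ be arbitrary, where we may assume $\dim\W=\lceil d/2\rceil$. Choose the nearest elements $\tilde x$ and $\tilde\W$ of the nets. The affine map $v\mapsto x+\Pi_\W(v-\tilde x)$ sends the three points into $x+(\W\cap r_k\Ball)$, where $r_k=2\beta^{49}\rho_k$. It moves each of them by at most $3\beta^{-5}\rho_k$. So the second difference of $f$ at their images has norm at least $\beta^{-5}\rho_k$.

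Finally, $r_K\le\beta^{-14K}\le\exp(-\beta^m)$. Given $r\in[\exp(-\beta^m),1]$, take the least $k\ge1$ with $r_k\le r$. Then $r\le2\beta^{113}\rho_k$, and so $\beta^{-5}\rho_k\ge\beta^{-119}r$.
\end{proof}

\section{Example}\label{sec:ex}

The rectifier $N(u)=(|u_1|,\dots,|u_n|)$ shows that Theorem~\ref{thm:range}(a) needs both a change of operating point and a restriction to a subspace. The map is even and preserves norms, so $\Phi_\tau(0,\V,r)=1$ for every $\V$ and $r$. Moreover, every $u_0\in\Ball$ has an entry of modulus at most $n^{-1/2}$. The second difference along this coordinate gives
\[
\Phi_\tau(u_0,\R^n,r)\ge1-1/(r\sqrt n).
\]
Thus, for any tolerance below one, a full-dimensional range must shrink to zero as $n$ grows. In contrast, $s(0.01)<0.2$. For all large $n$, the rectifier therefore has measure at most $0.2$ on a range with $\lceil n/100\rceil$ basis signals and a radius that is bounded below independently of $n$. The same is true of every plant satisfying Assumption~\ref{as}.

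\section{Conclusions}

The function \eqref{eq:s} is the exact threshold for two properties of Lipschitz systems on subspaces of dimension $\theta n$, with small inputs excluded. Above it, a bounded number of experiments gives a high-probability worst-case bound on a random subspace, and nearly linear operating ranges of constant radius exist. Below it, the first task needs exponentially many experiments, and the guaranteed radius tends to zero.

We proved that this radius is doubly exponentially small only for $\varepsilon\le c_0\sqrt\theta$. Its rate for $c_0\sqrt\theta<\varepsilon<s(\theta)$ remains open, as does the boundary case $\varepsilon=s(\theta)$. The inference result does not apply to a prescribed basis such as a Fourier basis. It would also be useful to know whether causality and time invariance of the plant lower the threshold.

\begin{thebibliography}{99}
\bibitem{SA} T. Schweickhardt and F. Allg\"ower, ``On system gains, nonlinearity measures, and linear models for nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009.
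\bibitem{MoA} J. M. Montenbruck and F. Allg\"ower, ``Some problems arising in controller design from big data via input-output methods,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{MA19} T. Martin and F. Allg\"ower, ``Nonlinearity measures for data-driven system analysis and control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{MA20} T. Martin and F. Allg\"ower, ``Iterative data-driven inference of nonlinearity measures via successive graph approximation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020, arXiv:2004.11746.
\bibitem{MN} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol.~40, 2004.
\bibitem{BCG} F. Bachoc, T. Cesari, and S. Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Zh} R. Zhao, ``The instance-dependent price of certified Lipschitz optimization,'' arXiv:2612.00986, 2026.
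\bibitem{PS} R. Pintelon and J. Schoukens, \emph{System Identification: A Frequency Domain Approach}, 2nd ed. Wiley, 2012.
\bibitem{BJLPS} S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, ``Affine approximation of Lipschitz functions and nonlinear quotients,'' \emph{Geom. Funct. Anal.}, vol.~9, 1999.
\bibitem{LN} S. Li and A. Naor, ``Discretization and affine approximation in high dimensions,'' \emph{Israel J. Math.}, vol.~197, 2013, arXiv:1202.2567.
\bibitem{HLN} T. Hyt\"onen, S. Li, and A. Naor, ``Quantitative affine approximation for UMD targets,'' \emph{Discrete Analysis}, 2016, arXiv:1510.00276.
\bibitem{HN} T. Hyt\"onen and A. Naor, ``Heat flow and quantitative differentiation,'' \emph{J. Eur. Math. Soc.}, vol.~21, 2019, arXiv:1608.01915.
\bibitem{Mi} V. D. Milman, ``A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies,'' \emph{Funct. Anal. Appl.}, vol.~5, 1971.
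\bibitem{Go} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317. Springer, 1988.
\bibitem{Do} J. R. Dorronsoro, ``A characterization of potential spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~95, 1985.
\bibitem{NN} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{MS} V. D. Milman and G. Schechtman, \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}, Lecture Notes in Math. 1200. Springer, 1986.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
\end{thebibliography}

\end{document}
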